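# State-Aligned Coded Caching: The Capacity of the $L$-Antenna Rayleigh Broadcast Channel Within $2\log L+2$ Bits When Caches Hold $1/L$ of the Library

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching is studied on a broadcast channel with $L\ge2$ transmit antennas, $K$ single-antenna receivers, $D$ files, power $P$, and i.i.d. Rayleigh block fading. The state is unknown during placement and known causally to all terminals during delivery, and codes may span arbitrarily many blocks. A *state-aligned coded caching* scheme is proposed. When each cache holds at least a fraction $1/L$ of the library, its rate is within $2\log L+2$ bits of capacity, for all $K$, $D$ and $P$. For smaller caches and $D\ge K\ge L\log(1+P)$, it is within $2\log L+4$ bits of the best scheme whose placement does not code across files. With many receivers and files, $1/L$ is asymptotically the smallest cache fraction that gives every receiver a full degree of freedom. Under uncoded placement or separate cache-channel coding, that fraction tends to one.

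## I. Introduction

Coded caching [1] lets one transmission serve a number of receivers that grows with the size of the network. On a wireless link, this gain has to survive fading and noise. Saeedi Bidokhti, Wigger, Yener and El Gamal [2] showed how to adapt the delivery to the state of a symmetric broadcast channel (BC) that is degraded in every state. Their model covers single-antenna Rayleigh fading, and their results are achievable rates without a converse.

With several transmit antennas the BC is no longer degraded. Let $\gamma$ be the fraction of the library that fits in a cache. Zero-forcing serves $K\gamma+L$ receivers at a time [3], which is optimal among one-shot linear schemes with uncoded placement [4]. The benefit of the antennas per receiver then vanishes as $K$ grows. Interference alignment does better for large $K$ and determines the degrees of freedom within a factor of 13.5 [5], but this concerns the limit $P\to\infty$ at fixed $K$. Achievable rates at finite power are given in [6]–[8]. We know of no earlier approximation of the capacity whose additive gap is independent of both $K$ and $P$.

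This paper gives such an approximation for i.i.d. Rayleigh fading, with the state known during delivery as in [2]. Let $R$ be the file rate and $m=\gamma R$ the cache rate per file. For every $K$, the proposed scheme achieves

$$R-m=\min\{1,L\gamma\}\cdot\log^+\frac{P}{\eta L},\qquad \eta=1.781\ldots \tag{1}$$

Thus the antennas multiply the caching gain at a power that does not depend on $K$. For $\gamma\ge1/L$, every receiver obtains nearly the rate it would have if it were alone. For example, with four antennas at 30 dB, caching a quarter of the library allows more than 7.1 new bits per channel use to be sent to each of arbitrarily many receivers.

For $\gamma\ge1/L$, no scheme with the same cache rate improves on (1) by more than $2\log L+2$ bits. For smaller caches we prove a similar bound when $D\ge K\ge L\log(1+P)$ and the placement does not code across files. Without the restriction on placement, and for $D\ge K^2$, our upper bound loses a factor of two in cache size.

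The scheme has two parts.

1. Files are indexed by the states that will occur during delivery. Each receiver caches the linear combination of every piece that its own channel would produce. The delivery changes one receiver's state at a time, so that all interference is already in the caches. This pattern is borrowed from blind interference alignment [9] and from regenerating codes [10].
2. Adding $K$ signals over the complex numbers would divide the power by $K$, so we add them over a finite field. This requires a compute-and-forward code [11] that works at all receivers at once, with a loss independent of $K$. We obtain one by grouping blocks whose fading coefficients are close to the Galois conjugates of algebraic integers.

Number-field lattices were used for compute-and-forward without transmitter state information in [12], and matching fading states goes back to [13]. The closest predecessor of the second part is computation alignment [14], whose sum-rate gap in a $K\times K$ Rayleigh network is of order $K^3$.

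We also compare the scheme with two baseline classes, separate cache-channel coding and uncoded placement. In [2], joint cache-channel coding matches the rate of the ergodic separate scheme and improves its latency. Here it lowers the cache fraction needed for a full degree of freedom per receiver from about $1-L/K$ to $1/L$, for large libraries. Our codes need a very large number of blocks, and we make no claim of small delay.

## II. Problem Definition

The transmitter has $L\ge2$ antennas. At time $i$, receiver $k\in\mathcal K:=\{1,\dots,K\}$ observes

$$Y_{k,i}=\mathbf h_{k,i}^{\top}\mathbf X_i+Z_{k,i},$$

where the noises are i.i.d. $\mathcal{CN}(0,1)$. The state $S_i$ is the $K\times L$ matrix with rows $\mathbf h_{k,i}^\top$. It has i.i.d. $\mathcal{CN}(0,1)$ entries, is constant over blocks of $T_s$ channel uses, and is independent across blocks. All terminals learn it at the start of each block. The value of $T_s$ is arbitrary, and the number of blocks $n/T_s$ tends to infinity.

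The library $W=(W_1,\dots,W_D)$ consists of independent uniform files of $nR$ bits each. In the *placement phase*, receiver $k$ stores a function $V_k$ of $W$ with at most $nDm$ bits. This function depends neither on the demands nor on the states. The *cache fraction* is $\gamma:=m/R$. A placement is *file-wise* if

$$V_k=\big(g_{k,1}(W_1),\dots,g_{k,D}(W_D)\big)$$

for arbitrary functions $g_{k,d}$. It is *uncoded* if each $V_k$ is a subset of the library bits.

In the *delivery phase*, the demands $\mathbf d=(d_1,\dots,d_K)$ are revealed to all terminals. The input $\mathbf X_i$ is a function of $(\mathbf d,W,S^i)$, and $\sum_{i=1}^n\mathbb E\|\mathbf X_i\|^2\le nP$ for each $\mathbf d$. Receiver $k$ estimates $W_{d_k}$ from $(\mathbf d,V_k,Y_k^n,S^n)$.

**Definition 1.** A rate $R$ is achievable with cache rate $m$ if, for some sequence of codes, the probability that any receiver errs tends to zero for every $\mathbf d$. The capacity $C(m)$ is the supremum of the achievable rates. The supremum under file-wise placement is $C_{\rm fw}(m)$.

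Logarithms are to base 2, and $\log^+x=\max\{0,\log x\}$. For $h\sim\mathcal{CN}(0,1)$, let $\eta:=\exp(-\mathbb E\ln|h|^2)=1.781\ldots$, the exponential of Euler's constant. Define

$$c_0:=\log^+\frac{P}{\eta L},\qquad c_1:=\log(1+P)+\log\Big(1+\frac{L}{\sqrt K}\Big),$$

$$\Phi(m,c):=\min\Big\{m+c,\ \tfrac12\big(m+\sqrt{m^2+4Lmc}\,\big)\Big\}.$$

For $m>0$, the rate $R=\Phi(m,c)$ solves $R-m=\min\{1,L\gamma\}\,c$. The first term attains the minimum exactly when $m\ge c/(L-1)$, which corresponds to $\gamma\ge1/L$.

## III. From Fading States to a Finite Field

This section converts the fading BC into a collection of noiseless linear BCs over a finite field. Assume $c_0>0$ and fix $0<c<c_0$. For $\kappa>\sqrt\eta$ and $\epsilon>0$, put

$$\alpha=\sqrt{P/L},\qquad \zeta=\epsilon\sqrt{LP},\qquad \beta=\kappa+\epsilon+\zeta .$$

Choose $\kappa$ close to $\sqrt\eta$ and $\epsilon<\min\{1,\alpha\}$ so small that

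$$(1-\epsilon)^{KL+1}\cdot2\log\frac{\alpha-\epsilon}{\beta+\zeta+\epsilon}>c. \tag{2}$$

This is possible because the left side tends to $c_0$. Note that (2) implies $\beta<\alpha$.

*State quantization.* We construct a monic integer polynomial whose roots are equiprobable quantization points for $\kappa h$. The construction is an elementary relative of the Fekete–Szegő theorem [15].

Since $\mathbb E\ln(\kappa|h|)>0$, there is an $r_1$ with

$$\mathbb P[\kappa|h|>r_1]\le\epsilon,\qquad \mathbb E\big[\ln(\kappa|h|)\,\big|\,\kappa|h|\le r_1\big]>0 .$$

Split $[0,r_1]$ into $J$ intervals that are equally likely for $\kappa|h|$, with $J$ so large that each has length at most $\epsilon/2$. Let $r_1>\dots>r_J$ be their right endpoints. Put $\Pi_0=1$ and $\Pi_j=r_1\cdots r_j$. The sequence $\ln\Pi_j$ is concave, vanishes at $j=0$, and is positive at $j=J$. Hence $\Pi_j>1$ for all $j\ge1$.

For a multiple $N$ of $L$, define

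$$f(u)=\sum_{i=0}^J(-1)^i\,\lceil\Pi_i^N\rceil\,u^{J-i}.$$

Fix $j\in\{1,\dots,J\}$. The quantity $\Pi_i r_j^{J-i}$ is largest exactly at $i=j-1$ and $i=j$, and $\lceil\Pi_i^N\rceil/\Pi_i^N\to1$. So for each $y>0$,

$$\lim_{N\to\infty}\frac{f(r_j^Ny)}{(\Pi_jr_j^{J-j})^N}=(-1)^{j-1}y^{J-j}(y-1).$$

For large $N$, the polynomial $f$ therefore has a root $u_j$ in each of the $J$ disjoint intervals $(r_j^N/2,\,2r_j^N)$.

Let $\mathcal A$ be the set of all roots of $f(z^N)$. It consists of $N$ equally spaced points on each of $J$ circles, whose radii $u_j^{1/N}$ tend to $r_j$. If $\kappa|h|$ lies in interval $j$, let $a(h)$ be the point of $\mathcal A$ on circle $j$ with the nearest phase. If $\kappa|h|>r_1$, leave $a(h)$ undefined. We fix $N$ so large that the following hold:

- $a(h)$ is defined with probability at least $1-\epsilon$, and is then uniform on $\mathcal A$;
- $|\kappa h-a(h)|\le\epsilon$ whenever $a(h)$ is defined;
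- $0\notin\mathcal A$ and $\omega\mathcal A=\mathcal A$, where $\omega$ is a primitive $L$-th root of unity.

Quantizing all entries of a state gives its *label* $\mathbf A\in\mathcal A^{K\times L}$, with entries $a_{k,l}$ and rows $\mathbf a_k^\top$. Each label occurs with probability at least $(1-\epsilon)^{KL}|\mathcal A|^{-KL}$.

*The lattice.* Let $F$ be the field generated over $\mathbb Q(\sqrt{-1})$ by $\mathcal A$. Let $\mathcal G$ be its Galois group over $\mathbb Q(\sqrt{-1})$, let $g=|\mathcal G|$, and let $\mathcal O$ be the ring of integers of $F$. We use three standard facts.

- $\mathcal A\subset\mathcal O$, and every $\sigma\in\mathcal G$ permutes $\mathcal A$.
- The map $x\mapsto(\sigma x)_{\sigma\in\mathcal G}$ embeds $\mathcal O$ as a full-rank lattice in $\mathbb C^g$.
- If $\mathfrak p$ is a prime ideal containing the prime number $p$, then $\mathcal O/\mathfrak p$ is a field with at most $p^{2g}$ elements. Every nonzero $x\in\mathfrak p$ has norm $\prod_\sigma|\sigma x|^2\ge p$.

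Scale this lattice by a factor $\delta>0$ so small that a fundamental cell lies within distance $\epsilon\sqrt g$ of the origin. All choices so far are independent of the blocklength $n$. Now put

$$\nu=\Big\lfloor\frac{(1-\epsilon)^{KL+1}n}{g\,|\mathcal A|^{KL}}\Big\rfloor,\qquad n'=g\nu,$$

and define $\psi(\mathbf x)=\delta\,(\sigma\mathbf x)_{\sigma\in\mathcal G}\in\mathbb C^{n'}$ for $\mathbf x\in\mathcal O^\nu$.

A fundamental cell of $\psi(\mathcal O^\nu)$ lies within distance $\epsilon\sqrt{n'}$ of the origin. Comparing volumes, any ball of radius $r\sqrt{n'}$ with $r>\epsilon$ contains between $v(r-\epsilon)^{2n'}$ and $v(r+\epsilon)^{2n'}$ lattice points. Here $v$ depends neither on $r$ nor on the center. Set

$$N_0=v(\alpha-\epsilon)^{2n'},\qquad N_1=v(\beta+\zeta+\epsilon)^{2n'}.$$

The discriminant of $F$ enters only through $v$, which cancels in $N_0/N_1$.

By Bertrand's postulate there is a prime $p>(2\alpha\sqrt{n'}/\delta)^{2g}$ of size polynomial in $n$. Fix a prime ideal $\mathfrak p\ni p$. Let $\mathbb F=\mathcal O/\mathfrak p$ and $q=|\mathbb F|$, and denote reduction modulo $\mathfrak p$ by a bar. Then $\log q=O(\log n)$, and the norm bound gives

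$$\mathbf x\ne0,\quad\|\psi(\mathbf x)\|\le2\alpha\sqrt{n'}\qquad\Longrightarrow\qquad\bar{\mathbf x}\ne0. \tag{3}$$

Define a permutation $\theta$ of $\mathcal A^L$ by

$$\theta(a_1,\dots,a_L)=(a_1,\omega a_2,\dots,\omega^{L-1}a_L).$$

The determinant of $\mathbf a,\theta\mathbf a,\dots,\theta^{L-1}\mathbf a$ is $a_1\cdots a_L$ times a nonzero Vandermonde determinant. These finitely many nonzero elements of $\mathcal O$ do not depend on $n$, while $p\to\infty$. For large $n$, none of them lies in $\mathfrak p$.

*Encoding.* Let

$$s=\lceil\log_q(nN_1)\rceil,\qquad b=\Big\lfloor\frac{nc}{|\mathcal A|^{KL}\log q}\Big\rfloor .$$

By (2), $q^{s+b}/N_0\to0$. Draw matrices $\mathbf T_0\in\mathbb F^{s\times\nu}$ and $\mathbf T_1\in\mathbb F^{b\times\nu}$, and offsets $\mathbf o_{0,l}\in\mathbb F^s$ and $\mathbf o_{1,l}\in\mathbb F^b$ for $l=1,\dots,L$. All are uniform, independent, and known to every terminal. They define nested coset codes, as in [16].

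The data to be sent is a matrix $U(\mathbf A)\in\mathbb F^{L\times b}$ for every label $\mathbf A$. Fix $\mathbf A$, and let $\mathbf u_l^\top$ be row $l$ of $U(\mathbf A)$. For each antenna $l$, the encoder selects $\mathbf x_l\in\mathcal O^\nu$ with

$$\|\psi(\mathbf x_l)\|\le\alpha\sqrt{n'},\qquad \mathbf T_0\bar{\mathbf x}_l=\mathbf o_{0,l},\qquad \mathbf T_1\bar{\mathbf x}_l=\mathbf o_{1,l}+\mathbf u_l .$$

If there is no such point, it uses zero.

At least $N_0$ points meet the first condition, and by (3) their reductions are distinct. The events that they meet the other two conditions are thus pairwise independent, each of probability $q^{-s-b}$. By Chebyshev's inequality, encoding fails with probability at most $q^{s+b}/N_0\to0$.

*Transmission.* The transmitter keeps one queue per label, filled in a fixed order. For every $\mathbf A$ and $\sigma\in\mathcal G$, the $\nu$ input vectors formed by the coordinates of $\delta\sigma\mathbf x_1,\dots,\delta\sigma\mathbf x_L$ go to the queue of label $\sigma\mathbf A$. Since $\sigma$ permutes the labels, every queue receives exactly $n'$ vectors.

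In each channel use, the transmitter sends the next vector from the queue of the current label. It sends zero if that queue is empty or the label is undefined. The total energy is at most $|\mathcal A|^{KL}n'P\le nP$. By the law of large numbers, all queues are emptied with probability tending to one.

*Decoding.* Receiver $k$ collects the $n'$ outputs that carry the data of $\mathbf A$. Because each $\sigma$ is a ring homomorphism,

$$\sum_l(\sigma a_{k,l})(\sigma\mathbf x_l)=\sigma\mathbf x,\qquad\text{where }\mathbf x:=\sum_la_{k,l}\mathbf x_l\in\mathcal O^\nu .$$

The collected outputs therefore satisfy

$$\kappa\mathbf Y=\psi(\mathbf x)+\mathbf E+\kappa\mathbf Z,$$

where $\mathbf E$ is due to the quantization of the states. The Cauchy–Schwarz inequality gives $\|\mathbf E\|\le\zeta\sqrt{n'}$.

The receiver looks for the unique $\mathbf x'\in\mathcal O^\nu$ such that

$$\|\kappa\mathbf Y-\psi(\mathbf x')\|\le\beta\sqrt{n'},\qquad \mathbf T_0\bar{\mathbf x}'=\sum_l\bar a_{k,l}\mathbf o_{0,l}.$$

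With probability tending to one, $\|\kappa\mathbf Z\|\le(\kappa+\epsilon)\sqrt{n'}$, and then $\mathbf x$ is a solution.

Suppose $\mathbf x+\boldsymbol\xi$ is a second solution. Then $\mathbf T_0\bar{\boldsymbol\xi}=0$, and $\bar{\boldsymbol\xi}\ne0$ by (3), since $\beta<\alpha$. Moreover, $\psi(\boldsymbol\xi)$ lies within $(\beta+\zeta)\sqrt{n'}$ of $\kappa\mathbf Z$. This ball is independent of $\mathbf T_0$ and contains at most $N_1$ lattice points. A second solution thus occurs with probability at most $N_1q^{-s}\le1/n$.

From $\mathbf x$, the receiver computes

$$\mathbf T_1\bar{\mathbf x}-\sum_l\bar a_{k,l}\mathbf o_{1,l}=\sum_l\bar a_{k,l}\mathbf u_l .$$

A union bound over the finitely many labels, antennas and receivers establishes the following.

**Proposition 1.** *Let $0<c<c_0$. For all large $n$, the randomized code above has energy at most $nP$, satisfies $|\mathcal A|^{KL}b\log q=nc-o(n)$, and has these properties.*

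1. *Every receiver $k$ recovers $\bar{\mathbf a}_k^\top U(\mathbf A)$ for all $\mathbf A\in\mathcal A^{K\times L}$. The error probability tends to zero uniformly in the data.*
2. *For every $\mathbf a\in\mathcal A^L$, the reductions of $\mathbf a,\theta\mathbf a,\dots,\theta^{L-1}\mathbf a$ form a basis of $\mathbb F^L$.*

## IV. State-Aligned Coded Caching

Call one use of the code in Proposition 1, with blocklength $n_0$, a *round*. Call a map $U:\mathcal A^{K\times L}\to\mathbb F^{L\times b}$ a *packet*. For $r\in\{0,\dots,L-1\}$, receiver $k$'s *view $r$* of a packet $U$ is the list

$$\Big(\overline{\theta^r\mathbf a_k}^{\,\top}U(\mathbf A)\ :\ \mathbf A\in\mathcal A^{K\times L}\Big).$$

Up to $o(n_0)$ terms, a view has $n_0c$ bits and a packet has $Ln_0c$ bits. By Proposition 1, a round gives every receiver its view 0 of the transmitted packet. Also, the $L$ views of any one receiver determine a packet.

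The scheme has a parameter $t\in\{0,\dots,K\}$. Each file $W_d$ is split into $\binom Kt$ packets $W_{d,\mathcal T}$, one for each $t$-element set $\mathcal T\subseteq\mathcal K$.

*Placement phase.* Receiver $k$ stores its view 0 of $W_{d,\mathcal T}$, for every $d$ and every $\mathcal T\ni k$. This placement is file-wise, and its cache fraction is

$$\gamma=\frac{t}{KL}. \tag{4}$$

*Delivery phase.* The delivery repeats one basic step. Suppose that each receiver $k$ in a set $\mathcal T$ wants a packet $U_k$, and that every other receiver in $\mathcal T$ has cached its own view 0 of $U_k$. Let $\theta_k$ apply $\theta$ to row $k$ of a label and leave the other rows unchanged. For a given $r$, the transmitter uses one round to send the packet

$$U(\mathbf A)=\sum_{j\in\mathcal T}U_j(\theta_j^{-r}\mathbf A). \tag{5}$$

For every $\mathbf A$, receiver $k\in\mathcal T$ obtains

$$\bar{\mathbf a}_k^\top U_k(\theta_k^{-r}\mathbf A)+\sum_{j\in\mathcal T\setminus\{k\}}\bar{\mathbf a}_k^\top U_j(\theta_j^{-r}\mathbf A).$$

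For $j\ne k$, row $k$ of $\theta_j^{-r}\mathbf A$ is still $\mathbf a_k^\top$. Every term of the sum is therefore in the cache and can be subtracted. Substituting $\theta_k^r\mathbf A$ for $\mathbf A$ shows that what remains is view $r$ of $U_k$. So one round delivers view $r$ to all receivers in $\mathcal T$ simultaneously.

The transmitter applies this step

- for every $t$-element set $\mathcal T$, with $U_k=W_{d_k,\mathcal T}$ and $r=1,\dots,L-1$;
- for every $(t+1)$-element set $\mathcal T$, with $U_k=W_{d_k,\mathcal T\setminus\{k\}}$ and $r=0,\dots,L-1$.

Each receiver then holds all $L$ views of every packet of its file.

*Performance analysis.* There are $(L-1)\binom Kt+L\binom K{t+1}$ rounds, and a file has the size of $L\binom Kt$ views. As $n_0\to\infty$, the rate therefore satisfies

$$\frac cR=\frac{K+1}{t+1}-\frac1L. \tag{6}$$

The numbers of rounds and of demand vectors are fixed. Hence some realization of the randomized code has vanishing error probability for all demands.

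Now let $0<\gamma\le1/L$, and write $KL\gamma=t+\lambda$ with $t\le K-1$ and $0\le\lambda\le1$. Use parameter $t$ for a fraction $1-\lambda$ of each file and parameter $t+1$ for the rest. By (4) the cache fraction is $\gamma$, and by (6),

$$\frac cR+\frac1L=\frac{(K+1)(t+2-\lambda)}{(t+1)(t+2)}\le\frac{(K+1)(t+1)}{(t+2)(t+\lambda)}\le\frac K{t+\lambda}=\frac1{L\gamma}.$$

The first inequality uses $(t+\lambda)(t+2-\lambda)\le(t+1)^2$, and the second uses $t+1\le K$.

Thus every rate with $R(1-\gamma)<L\gamma c$ is achievable at cache fraction $\gamma$. This gives $\Phi(m,c)$ for $m\le c/(L-1)$. Any further memory is used to store an additional part of each file in every cache, which gives $m+c$. Letting $c\uparrow c_0$ proves the next theorem. The case $c_0=0$ is trivial.

**Theorem 1.** *For all $K$, $D$, $P$, $m$ and $L\ge2$,*

$$C(m)\ge C_{\rm fw}(m)\ge\Phi(m,c_0).$$

**Remark 1.** The sum in (5) is taken in $\mathbb F$, so the transmit power does not depend on the number of terms. The number of receivers affects the required blocklength, but not $c_0$.

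**Remark 2.** The transmitter may use only $L'$ of its antennas, $2\le L'\le L$. This gives $R-m=\log^+\frac{P}{\eta L'}$ for cache fractions $\gamma\ge1/L'$.

## V. Upper Bounds and Approximate Capacity

In this section and the next, all information quantities are conditioned on $S^n$, and $Y_k$ denotes a whole output sequence. We omit the $o(n)$ terms from Fano's inequality. When several demand vectors are considered, their transmissions share the library and the states but have independent noises.

*A single-receiver bound.* Fix the demands, and let $P_i=\mathbb E[\|\mathbf X_i\|^2\mid S^n]$. The largest eigenvalue of $S_i^*S_i/K$ is at most $1+\Delta_i$, where

$$\Delta_i=\|S_i^*S_i/K-I\|_{\rm F},\qquad\mathbb E\Delta_i^2=L^2/K .$$

The Gaussian entropy bound and Jensen's inequality give

$$\frac1K\sum_kI(W;Y_k)\le\sum_{i=1}^n\mathbb E\log\big(1+(1+\Delta_i)P_i\big)\le nc_1, \tag{7}$$

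where the last step also uses $1+(1+\Delta)P\le(1+\Delta)(1+P)$.

When all receivers demand file $d$, we have $nR\le I(W_d;V_k)+I(W;Y_k)$. Also, $\sum_dI(W_d;V_k)\le nDm$. Averaging over $d$ and $k$ yields

$$R\le m+c_1. \tag{8}$$

*A bound for small caches.* Let $\tilde Y$ be the input sequence observed in independent $\mathcal{CN}(0,I/L)$ noise. Then

$$I(W;\tilde Y)\le n\tilde C,\qquad\tilde C:=L\log(1+P).$$

In each channel use, $Y_{k,i}-\mathbf h_{k,i}^\top\tilde Y_i$ is pure noise of variance $1+\|\mathbf h_{k,i}\|^2/L$. Consequently,

$$H(W_{d_k}\mid V_k,\tilde Y)\le I(W;Y_k\mid V_k,\tilde Y)\le n\,\mathbb E\log\big(1+\|\mathbf h_k\|^2/L\big)\le n. \tag{9}$$

We now apply a variant of the shifted-demand argument of Yu, Maddah-Ali and Avestimehr [17]. Let $D\ge K$. Select $K$ files, name them $W_1,\dots,W_K$, and condition on all other files. Fix $j\in\{1,\dots,K\}$. In transmission $r\in\{1,\dots,j\}$, each receiver $k\le K-r+1$ demands file $k+r-1$. Let $\tilde Y^{\le r}$ collect the observations of the first $r$ transmissions, and define

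$$\Psi_r=\sum_{k=1}^{K-r}H(V_k\mid W_{<k+r},\tilde Y^{\le r}),\qquad r=0,\dots,j .$$

For $d=k+r-1$, conditioning on transmission $r$ and using (9) gives

$$H(V_k\mid W_{<d},\tilde Y^{\le r-1})\ge H(W_d\mid W_{<d},\tilde Y^{\le r})-n+H(V_k\mid W_{\le d},\tilde Y^{\le r}).$$

Sum this over $k\le K-r+1$. Since $\tilde Y^{\le r}$ carries at most $rn\tilde C$ bits about the library,

$$\Psi_{r-1}\ge n\big[(K-r+1)(R-1)-r\tilde C\big]+\Psi_r .$$

Summing over $r$, with $R'=R-1$, yields

$$\frac{\Psi_0}n\ge\frac{j(2K-j+1)}2R'-\frac{j(j+1)}2\tilde C. \tag{10}$$

Under file-wise placement, $\Psi_0=\sum_{k\le d\le K}H(g_{k,d}(W_d))$. Its average over all ordered selections of $K$ files is at most $\binom{K+1}2nm$.

Suppose $R'>m$, since otherwise (11) below is trivial. Put $\tau=Km/R'<K$ and $j=\lfloor\tau\rfloor+1$. Then (10) gives

$$\frac{\tilde C}{R'}\ge\frac{j(2K-j+1)-(K+1)\tau}{j(j+1)}\ge\frac{K-\tau}{\tau+1}.$$

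The last step holds because the middle expression is the chord of the convex function $(K-\tau)/(\tau+1)$ over $[j-1,j]$. Rearranging gives $R'(R'-\tilde C/K-m)\le m\tilde C$. Since $\tilde C\le Lc_1$, it follows that

$$R\le1+\frac{\tilde C}K+\frac12\Big(m+\sqrt{m^2+4Lmc_1}\Big). \tag{11}$$

For an arbitrary placement, replace each selected file by a group of $\lfloor D/K\rfloor$ files, and each transmission by that many transmissions. The right side of (10) is multiplied by $\lfloor D/K\rfloor$, while $\Psi_0\le KnDm$. If $D\ge K^2$, then $D\le(K+1)\lfloor D/K\rfloor$, so (11) holds with $2m$ in place of $m$. Together with (8), this proves the following.

**Theorem 2.** *For all parameters, $C(m)\le m+c_1$. Moreover,*

$$C_{\rm fw}(m)\le\Phi(m,c_1)+1+\tfrac LK\log(1+P)\qquad\text{if }D\ge K,$$

$$C(m)\le\Phi(2m,c_1)+1+\tfrac LK\log(1+P)\qquad\text{if }D\ge K^2 .$$

To compare the two theorems, distinguish the cases $P\ge\eta L$ and $P<\eta L$. In both,

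$$c_1-c_0\le\Gamma:=\log(1+\eta L)+\log\big(1+L/\sqrt K\big)\le2\log L+2 .$$

Also, $\Phi$ has slope at most one in $c$, because on its second branch the slope is at most $L/(2L-1)$. We obtain the main result.

**Theorem 3.** *Consider the i.i.d. Rayleigh fading BC of Section II with $L\ge2$ antennas.*

1. *For all $K$, $D$ and $P$, and all $m\ge c_0/(L-1)$,*
$$m+c_0\le C(m)\le m+c_0+\Gamma .$$
2. *If $D\ge K\ge L\log(1+P)$, then for all $m\ge0$,*
$$\Phi(m,c_0)\le C_{\rm fw}(m)\le\Phi(m,c_0)+\Gamma+2 .$$

**Remark 3.** As $K\to\infty$, the gap $\Gamma$ tends to $\log(1+\eta L)$. This is about 2.2 bits for two antennas and 3.0 bits for four. We do not know whether the loss of $\log L$ in Theorem 1 is necessary, or whether the second part of Theorem 3 holds for arbitrary placement.

## VI. Comparison to Baseline Schemes

Fix $K>L$ and $D\ge2$, and let $P\to\infty$. Call a family of achievable pairs $(R,m)$ *interference-free* if

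$$R-m\ge\log P-o(\log P).$$

By Theorem 1, the cache fraction $1/L$ suffices for this. We now bound the fraction that is necessary, first in general and then for the two baseline classes. Table I summarizes the comparison.

Write $A\lesssim B$ if $\limsup_n(A-B)/n\le o(\log P)$. Fix a transmission with outputs $Y=(Y_1,\dots,Y_K)$. Let $Q$ be any collection of functions of $W$ and of outputs of other transmissions. Conditioning on $Q$ cannot increase $I(W;Y_k\mid\cdot)$. Applying (7) to a single receiver gives $I(W;Y_k)\lesssim n\log P$, and so

$$0\le I(W;Y_k\mid V_k,W_{d_k},Q)\lesssim n\log P-H(W_{d_k}\mid V_k). \tag{12}$$

For every set $\mathcal J$ of $L$ receivers,

$$\sum_{k\in\mathcal J}I(W;Y_k\mid Q)\ge I(W;Y_{\mathcal J}\mid Q)\gtrsim I(W;Y\mid Q). \tag{13}$$

The first step holds because the outputs are independent given $W$. The second is the usual compound-channel argument [19]. Let $S_{\mathcal J}$ be the square submatrix of the state with rows in $\mathcal J$. For $k\notin\mathcal J$, the difference $Y_k-\mathbf h_k^\top S_{\mathcal J}^{-1}Y_{\mathcal J}$ is pure noise of variance $1+\|\mathbf h_k^\top S_{\mathcal J}^{-1}\|^2$. The logarithm of this variance has a finite mean that does not depend on $P$.

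By (12), $H(W_d\mid V_k)\lesssim n\log P$ for all $d$ and $k$. The average of these entropies over $d$ is at least $n(R-m)$. An interference-free family therefore satisfies, for all demands,

$$H(W_{d_k}\mid V_k)\gtrsim n\log P,\qquad I(W;Y_k\mid V_k,W_{d_k},Q)\lesssim0. \tag{14}$$

### A. Arbitrary Schemes

Consider an interference-free family. Take the $K(D-1)$ transmissions in which one receiver demands a file other than $W_1$ and all others demand $W_1$. List their outputs as $\mathbf Y=(Y^{(1)},Y^{(2)},\dots)$, and put $Q_e=(W_1,Y^{(1)},\dots,Y^{(e-1)})$.

Let $j$ be the exceptional receiver in transmission $e$. For $k\ne j$, (14) gives

$$I(V_k;Y^{(e)}\mid Q_e)\gtrsim I(W;Y_k^{(e)}\mid Q_e).$$

Averaging (13) over the $L$-element subsets of $\mathcal K\setminus\{j\}$ gives

$$\sum_{k\ne j}I(W;Y_k^{(e)}\mid Q_e)\gtrsim\mu\,I(W;Y^{(e)}\mid Q_e),\qquad\mu=\frac{K-1}L. \tag{15}$$

Summing over $e$, we obtain

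$$\sum_kI(V_k;\mathbf Y\mid W_1)\gtrsim\mu\,I(W;\mathbf Y\mid W_1).$$

The whole library can be decoded from $(V_k,W_1,\mathbf Y)$, so $H(V_k\mid W_1,\mathbf Y)\gtrsim H(W\mid W_1,\mathbf Y)$ for each $k$. Adding these bounds and using $K\ge\mu$,

$$KnDm\ge\sum_kH(V_k\mid W_1)\gtrsim\mu\,(D-1)\,nR. \tag{16}$$

### B. Separate Cache-Channel Coding

We use the architecture of [18], but allow arbitrary placement. For each demand vector, the transmitter forms a message $B_{\mathcal T}$ for every nonempty set $\mathcal T\subseteq\mathcal K$. Receiver $k$ recovers its file from $V_k$ and $B_{(k)}:=(B_{\mathcal T}:\mathcal T\ni k)$. The message rates must be achievable, for independent messages, on the BC without caches.

In an interference-free family, (14) shows that $B_{(k)}$ has rate at least $\log P-o(\log P)$. Apply (12) to the channel code, with independent messages $B$ in place of $W$ and with no caches. It shows that $B_{(k)}$ has rate $\log P+o(\log P)$ and that $I(B;Y_k\mid B_{(k)})\lesssim0$.

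Next apply (13) with $Q=(B_{(k)}:k\in\mathcal J)$. It shows that the messages with $\mathcal T\cap\mathcal J=\emptyset$ have total rate $o(\log P)$. Since $\mathcal J$ is arbitrary, every message with $|\mathcal T|\le K-L$ has rate $o(\log P)$.

Now repeat the argument of Subsection A with $Y_k$ replaced by $B_{(k)}$. The second part of (14) still holds, because $B_{(k)}$ has rate $\log P+o(\log P)$ and, together with $V_k$, determines $W_{d_k}$. Every message of non-negligible rate reaches at least $K-L$ receivers other than $j$. Shearer's inequality therefore gives (15), and hence (16), with $\mu=K-L$.

### C. Uncoded Placement

Let $D\ge K$ and take distinct demands. Apply (12) and (13) with $\mathcal J=\{1,\dots,L\}$ and $Q=(V_k,W_{d_k}:k\le L)$. Then decode the remaining files one after another, revealing one more cache each time. This gives

$$\sum_{k\le L}\big[n\log P-H(W_{d_k}\mid V_k)\big]\gtrsim\sum_{k>L}H(W_{d_k}\mid V_1,\dots,V_k,W_{d_1},\dots,W_{d_{k-1}}).$$

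As in [20], average over all distinct demands and all orderings of the receivers. A bit stored at $t$ receivers is absent from the first $k$ caches with probability

$$\prod_{i=0}^{k-1}\Big(1-\frac t{K-i}\Big)_+\ge\Big(1-\frac t{K-k+1}\Big)_+^k .$$

The right side is convex and nonincreasing in $t$, and the mean of $t$ over the library is at most $K\gamma$. By Jensen's inequality, every scheme with uncoded placement satisfies

$$R-m+\frac RL\sum_{k=L+1}^K\Big(1-\frac{K\gamma}{K-k+1}\Big)_+^k\le\log P+o(\log P). \tag{17}$$

For an interference-free family, the term with $k=L+1$ must tend to zero. Combining this with (16) proves the following.

**Theorem 4.** *Let $K>L$ and $D\ge2$. The cache fraction of an interference-free family satisfies*

$$\liminf_{P\to\infty}\gamma\ \ge\ \begin{cases}\frac1L\big(1-\frac1K\big)\big(1-\frac1D\big)&\text{for arbitrary schemes,}\\[3pt]\big(1-\frac LK\big)\big(1-\frac1D\big)&\text{for separate cache-channel coding,}\\[3pt]1-\frac LK&\text{for uncoded placement, if }D\ge K.\end{cases}$$

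The fraction $1/L$ of Theorem 1 is thus optimal as $K,D\to\infty$. For large $K$ and $D\ge K$, attaining it requires both coded placement and joint cache-channel coding.

**Remark 4.** At $\gamma=1/L$, the sum in (17) tends to $L(1-1/L)^{L+1}$ as $K\to\infty$. In this limit, the pre-log of $R-m$ under uncoded placement is at most $\big(1+(1-1/L)^L\big)^{-1}\le4/5$, however large the library is. State-aligned coded caching has pre-log one.

**Table I.** Pre-log of $R-m$, and cache fraction at which each scheme becomes interference-free, for $D\ge K>L$.

| Scheme | Pre-log as $K\to\infty$ | Cache fraction |
|---|---|---|
| Single-stream coded caching [1], [2] | $\gamma$ | $1-1/K$ |
| Zero-forcing [3] | $\gamma$ | $1-L/K$ |
| Alignment with uncoded placement [5] | $L\gamma/(1+(L-1)\gamma)$ | $1-1/K$ |
| State-aligned coded caching | $\min\{1,L\gamma\}$ | $1/L$ |
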